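\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Three-Inequality Proof of the Impossibility Theorem\\ for One-Way Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a one-way game, one of the two players is unaffected by what the other
does. Abeliuk, Berbeglia, and Van Hentenryck deduced from the
Myerson-Satterthwaite theorem that no mechanism for these games can guarantee
efficiency, Bayes-Nash incentive compatibility, individual rationality, and
budget balance together. We give a direct proof that consists of three linear
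inequalities and invokes no other result. It uses a game, known from the
economics of externalities, in which one player has two types and the other
has no private information. We show that no finite counterexample has fewer
types or actions, or needs fewer incentive and participation constraints, and
that every finite counterexample based on bilateral trade is strictly larger.
The same three constraints show that no positive fraction of the gains from
cooperation can be guaranteed over all one-way games.
\end{abstract}

\section{Introduction}

An agent whose decisions affect a neighbor, and who is not affected in return,
has no reason to take the neighbor into account unless she is paid to. The
polluter and victim of Coase~\cite{coase} are the familiar case. Abeliuk,
Berbeglia, and Van Hentenryck~\cite{abv} modeled such situations, with private
information, as \emph{one-way games}. Their Theorem~1, which is the reason for
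the bargaining protocols they go on to design, says that payments cannot always
restore efficiency: it conflicts with incentive compatibility, individual
rationality, and budget balance.

Their proof encodes the sale of an object as a one-way game and appeals to the
theorem of Myerson and Satterthwaite~\cite{ms}. All of the work lies in that
theorem. It involves a continuum of types on each side, an integral formula for
the utility of each trader, and a computation of the expected deficit.

This paper shows that none of this is needed. In a sale, the seller never parts
with the object for free. In a one-way game, the first player may well
\emph{want} to take the action that helps the second. Suppose that this action
is always efficient, and that she sometimes likes it and sometimes does not.
Her reluctant type must be compensated. Her willing type can pretend to be
reluctant, and so must receive as much. The second player then pays every time
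for something she would often have had for nothing, and prefers to stay out.
These three observations are the whole proof.

The underlying effect is known from the work of Klibanoff and Morduch~\cite{km}
and of Nieken and Schmitz~\cite{ns}. Our contribution is to observe that it
proves the theorem of~\cite{abv}, under the definitions given there, with three
constraints, and to show that no finite game allows fewer.

Section~\ref{sec:games} recalls the model and Section~\ref{sec:related}
discusses earlier work. Section~\ref{sec:mech} contains the proof, which
depends on nothing that comes after it. Section~\ref{sec:min} establishes
minimality. Section~\ref{sec:ext} treats other priors, approximate efficiency,
and the particular games used in~\cite{abv}.

\section{One-Way Games}\label{sec:games}

We follow the model of~\cite{abv}. Each player $i\in\{A,B\}$ has a finite
action set $\mathcal S_i$ and a private type $\theta_i\in\Theta_i$. The two
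types are independent and their distributions are commonly known. An action
profile $s\in\mathcal S=\mathcal S_A\times\mathcal S_B$ gives player $i$ a
payoff $u_i(s,\theta_i)\ge0$, and the social welfare is
$SW(s,\theta)=u_A(s,\theta_A)+u_B(s,\theta_B)$. The game is \emph{one-way} if
$u_A$ does not depend on the action of $B$.

Without payments, $A$ takes an action that is best for her type, and $B$ takes
one that is best in expectation over $\theta_A$. Let $s^N(\theta)$ be this
equilibrium. Its payoffs are the \emph{outside options}
\[
\overline u_A(\theta_A)=\max_{s\in\mathcal S}u_A(s,\theta_A),
\qquad
\overline u_B(\theta_B)=\E_{\theta_A}\bigl[u_B(s^N(\theta),\theta_B)\bigr].
\]

We use two running examples. In both, $B$ has a single action, so we identify a
profile with the action of $A$, which is either $s^1$ or $s^2$.

\begin{example}\label{ex:ext}
Player $B$ has a single type. The type of $A$ is a number $\theta$, equal to
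$\frac13$ or $2$ with probability $\frac12$ each. The payoffs are
\[
\begin{array}{c|ccc}
 & u_A & u_B & SW\\ \hline
s^1 & \theta & 1 & 1+\theta\\
s^2 & 1 & 0 & 1
\end{array}
\]
Without payments, type $2$ plays $s^1$ and type $\frac13$ plays $s^2$. Hence
$\overline u_A(\frac13)=1$ and $\overline u_B=\frac12$.
\end{example}

\begin{example}\label{ex:trade}
In a \emph{trade game}, $A$ is a seller of type $c\ge0$ and $B$ is a buyer of
type $v\ge0$. Action $s^1$ (keeping the object) gives payoffs $(c,0)$, and
action $s^2$ (handing it over) gives $(0,v)$. Without payments $A$ keeps the
object, so the outside options are $c$ and $0$. These are the games used
in~\cite{abv}. We need them only for comparison.
\end{example}

\section{Related Work}\label{sec:related}

To our knowledge, the reduction in~\cite{abv} is the only published proof of
the theorem for one-way games. It can be completed with any proof of the
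Myerson-Satterthwaite theorem. Short ones, such as those of
Williams~\cite{williams} and Krishna and Perry~\cite{kp}, first establish
payoff equivalence with a Groves mechanism and then examine its deficit. One
can also avoid calculus by giving each trader two possible values, a case
analyzed by Matsuo~\cite{matsuo}. Even then, Proposition~\ref{prop:min} shows
that at least four type profiles and four constraints are required, including
an incentive constraint for each trader. Our proof has two type profiles and
three constraints, only one of which concerns incentives.

The closest work is on externalities. Klibanoff and Morduch~\cite{km} showed
that, with private information and voluntary participation, coordination
achieves efficiency only when external effects are large enough, and sometimes
achieves no improvement at all. Nieken and Schmitz~\cite{ns} study, in theory
and in the laboratory, a project that is known to be efficient and whose owner
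privately knows whether she would undertake it unpaid. They point out that an
efficient agreement cannot always be reached when the externality is small.
Example~\ref{ex:ext} is an instance of their setting, and we claim neither the
game nor its inefficiency as new. The logic goes back to the market for lemons
of Akerlof~\cite{akerlof}: the type who gives up least by signing a contract is
the one whose signature is worth least to the other side.

\section{Bayesian-Nash Mechanisms}\label{sec:mech}

As in~\cite{abv}, a mechanism is a pair $(k,t)$ that maps reported types
$\theta$ to a profile $k(\theta)\in\mathcal S$ and to a payment
$t_i(\theta)\in\mathbb R$ received by each player $i$. Players maximize
expected payoff plus payment, and payments are assumed integrable. Write
\[
U_i(\hat\theta_i\mid\theta_i)=
\E_{\theta_{-i}}\bigl[u_i(k(\hat\theta_i,\theta_{-i}),\theta_i)
+t_i(\hat\theta_i,\theta_{-i})\bigr]
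\]
for the utility of type $\theta_i$ when she reports $\hat\theta_i$ and the
other player is truthful.

\begin{defn}
A mechanism is \emph{ex-post efficient} if $k(\theta)$ maximizes
$SW(\cdot,\theta)$ for every $\theta$. It is \emph{budget-balanced} (BB) if
$t_A(\theta)+t_B(\theta)=0$ for every $\theta$.
\end{defn}

\begin{defn}
A mechanism is Bayes-Nash \emph{incentive-compatible} (IC) if
$U_i(\theta_i\mid\theta_i)\ge U_i(\hat\theta_i\mid\theta_i)$ for all $i$,
$\theta_i$, and $\hat\theta_i$. It is interim \emph{individually rational} (IR)
if $U_i(\theta_i\mid\theta_i)\ge\overline u_i(\theta_i)$ for all $i$ and
$\theta_i$.
\end{defn}

\subsection{Impossibility Result}

\begin{theorem}[Theorem 1 of~\cite{abv}]\label{thm:main}
No mechanism for one-way games guarantees ex-post efficiency, IC, IR, and BB
together. Indeed, no mechanism has all four properties in the game of
Example~\ref{ex:ext}.
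\end{theorem}

\begin{proof}
Suppose that $(k,t)$ has them. Since $1+\theta>1$, efficiency forces $k=s^1$
after either report. Type $\frac13$ then has payoff $\frac13$ and outside
option $1$, so IR gives
\begin{equation}\label{eq:ira}
t_A(\tfrac13)\ge\tfrac23 .
\end{equation}
Type $2$ can report $\frac13$ without changing the action, so IC gives
\begin{equation}\label{eq:ic}
t_A(2)\ge t_A(\tfrac13).
\end{equation}
Player $B$ has payoff $1$ and outside option $\frac12$, and she pays $t_A$ by
BB. So IR gives
\begin{equation}\label{eq:irb}
\E[t_A]\le\tfrac12 .
\end{equation}
But \eqref{eq:ira} and \eqref{eq:ic} imply $\E[t_A]\ge\frac23$, a
contradiction.
\end{proof}

No tie occurs in the example, so the proof does not depend on how ties are
broken. It applies unchanged to randomized mechanisms, because the efficient
action is unique. It also applies if BB is weakened to $\E[t_A+t_B]\le0$, which
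is all that \eqref{eq:irb} uses.

\section{Minimality}\label{sec:min}

We now make precise the sense in which this proof cannot be reduced. The IC and
IR inequalities form four families, $\mathrm{IC}_A$, $\mathrm{IC}_B$,
$\mathrm{IR}_A$, and $\mathrm{IR}_B$, according to the player concerned. Call a
set of these inequalities an \emph{obstruction} if no efficient,
budget-balanced mechanism satisfies all of them. The proof above exhibits an
obstruction of size three, in a game with two type profiles and two action
profiles.

\begin{proposition}\label{prop:min}
Consider a one-way game with finitely many types that has an obstruction.
\begin{enumerate}
\item Every obstruction contains an inequality from each of $\mathrm{IC}_A$,
$\mathrm{IR}_A$, and $\mathrm{IR}_B$. Moreover, $A$ has at least two types and
at least two actions.
\item If the game is a trade game, every obstruction also contains an
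inequality from $\mathrm{IC}_B$, and $B$ has at least two types.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix an efficient $k$ and always put $t_B=-t_A$. For each family named in the
statement, we choose $t_A$ so that the other three families hold.

\emph{Omitting $\mathrm{IC}_A$.} Let
$t_A(\theta)=\overline u_A(\theta_A)-u_A(k(\theta),\theta_A)$, so that $A$
obtains exactly her outside option. If $B$ reports $\hat\theta_B$, she obtains
$SW(k(\theta_A,\hat\theta_B),\theta)-\overline u_A(\theta_A)$. The truth
maximizes this quantity and makes it at least
$SW(s^N(\theta),\theta)-\overline u_A(\theta_A)=u_B(s^N(\theta),\theta_B)$.
If $A$ had a single type, or a single action (in which case $t_A=0$), then
$\mathrm{IC}_A$ would hold as well and there would be no obstruction.

\emph{Omitting $\mathrm{IR}_A$ or $\mathrm{IR}_B$.} Use the
expected-externality payments of~\cite{arrow,agv},
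\[
t_A(\theta)=\E_{\theta_B'}\bigl[u_B(k(\theta_A,\theta_B'),\theta_B')\bigr]
-\E_{\theta_A'}\bigl[u_A(k(\theta_A',\theta_B),\theta_A')\bigr]+C .
\]
Up to a constant, the utility of either player from any report is the expected
social welfare that the report produces. Hence both IC families hold. A
sufficiently large $C$ gives $\mathrm{IR}_A$, and a sufficiently negative $C$
gives $\mathrm{IR}_B$.

\emph{Omitting $\mathrm{IC}_B$ in a trade game.} Let $B$ pay her reported value
when trade occurs, and nothing otherwise. She obtains $0$. Player $A$ gains
$v-c$ from a trade, so the truth gives her the largest possible gain,
$\max(v-c,0)\ge0$. If $B$ had a single type, $\mathrm{IC}_B$ would hold as well.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Other Priors}

The argument does not rely on the prior being discrete.

\begin{corollary}\label{cor:prior}
In Example~\ref{ex:ext}, let $\theta$ have any distribution on a type set
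$\Theta_A\subseteq(0,\infty)$ with $\Pr[\theta=1]=0$, and put
$\pi=\Pr[\theta>1]$. An efficient, IC, IR, and BB mechanism exists if and only
if $\inf\Theta_A\ge\pi$. In particular, none exists for any positive density on
$(0,2)$.
\end{corollary}

\begin{proof}
Now $\overline u_B=\pi$. The three steps in the proof of
Theorem~\ref{thm:main} give
\[
1-\theta\le t_A(\theta)\le\E[t_A]\le1-\pi
\qquad\text{for every }\theta\in\Theta_A .
\]
Conversely, if every type is at least $\pi$, then $k=s^1$ and $t_A=-t_B=1-\pi$
have the four properties.
\end{proof}

\subsection{Approximate Efficiency}

Define the \emph{gain} of a mechanism as its expected social welfare minus that
of $s^N$. In trade games, an IC, IR, and BB mechanism can always secure a
constant fraction of the gain of an efficient rule. This was shown by Deng,
Mao, Sivan, and Wang~\cite{dmsw}, and Liu, Qin, Ren, and Wang~\cite{lqrw}
recently found the best constant to be $\frac12$. Our three constraints show
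that one-way games have no such constant, which trade games therefore could not
reveal. This is a two-type counterpart of the no-improvement instances
of~\cite{km}.

\begin{proposition}\label{prop:approx}
In Example~\ref{ex:ext}, replace type $2$ by $1+\delta$, where $\delta>0$. The
gain of any IC, IR, and BB mechanism, even a randomized one, is at most
$3\delta$ times the gain of the efficient rule.
\end{proposition}

\begin{proof}
Let $x_L,x_H$ be the probabilities of $s^1$ after the low and the high report,
and let $t_L,t_H$ be the expected payments to $A$. The constraints behind
\eqref{eq:ira}--\eqref{eq:irb} become
\[
t_L\ge\tfrac23x_L,\qquad
t_H+\delta x_H\ge t_L+\delta x_L,\qquad
t_L+t_H\le x_L+x_H-1 .
\]
Hence $\frac43x_L-\delta\le t_L+t_H\le x_L$, so $x_L\le3\delta$. The gain is
$\frac16x_L-\frac12(1+\delta)(1-x_H)\le\frac{\delta}{2}$, while the efficient
rule $x_L=x_H=1$ gains $\frac16$.
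\end{proof}

\subsection{Trade Games}

The reduction in~\cite{abv} also identifies a family of counterexamples, namely
the trade games with overlapping densities. That fact is the
Myerson-Satterthwaite theorem itself, and Theorem~\ref{thm:main} no longer
needs it. We prove it anyway, so that nothing obtained in the original proof is
lost. The argument is the usual accounting of information
rents~\cite{ms,williams,kp}, with a telescoping sum in place of the integral
formula.

\begin{theorem}[Myerson and Satterthwaite~\cite{ms}]\label{thm:ms}
In Example~\ref{ex:trade}, let $c$ and $v$ have finite means and positive
densities on intervals $\Theta_A$ and $\Theta_B$ whose intersection has
positive length. Then no mechanism is efficient, IC, IR, and BB.
\end{theorem}

\begin{proof}
Suppose that one is. Let $G_A(c)\ge0$ and $G_B(v)\ge0$ be the truthful
utilities in excess of the outside options. Put $a=\inf\Theta_B$ and
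$b=\sup\Theta_A$, so that $a<b$. Let $I$ be the interval $(c,v)$, empty if
$v\le c$, and write $|\cdot|$ for length. Efficiency and BB give
$\E[G_A]+\E[G_B]=\E|I|$.

Fix $\varepsilon>0$. A seller of type $c$ who reports
$c+\varepsilon\in\Theta_A$ gains $\varepsilon$ more on each trade than that
type does. So IC gives
$G_A(c)\ge G_A(c+\varepsilon)+\varepsilon\Pr[v>c+\varepsilon]$. Iterating and
using $G_A\ge0$, we obtain
\[
G_A(c)\ \ge\ \varepsilon\sum_{j\ge1}\Pr\bigl[c+j\varepsilon<\min(v,b)\bigr]
\ \ge\ \E_v\bigl|I\cap(-\infty,b)\bigr|-\varepsilon .
\]
Likewise $G_B(v)\ge G_B(v-\varepsilon)+\varepsilon\Pr[c<v-\varepsilon]$
whenever $v-\varepsilon\in\Theta_B$, and therefore
$G_B(v)\ge\E_c|I\cap(a,\infty)|-\varepsilon$. The two half-lines cover
$\mathbb R$ and meet in $(a,b)$. Taking expectations and adding yields
\[
\E|I|\ \ge\ \E|I|+\E\bigl|I\cap(a,b)\bigr|-2\varepsilon .
\]
Choose $p<p'$ in the interior of $\Theta_A\cap\Theta_B$. Then
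$\E|I\cap(a,b)|\ge(p'-p)\Pr[c<p]\Pr[v>p']>0$, which is a contradiction for
small $\varepsilon$.
\end{proof}

\section{Discussion}

The impossibility theorem for one-way games needs neither two-sided private
information nor any doubt about which outcome is efficient. It can arise when
the only thing $B$ does not know is what $A$ would do unpaid. Trade games hide
this cause, since there the behavior of an unpaid seller is known.

The other two theorems of~\cite{abv} concern particular bargaining protocols,
and we have not reproved them. One of them, the bound on the price of anarchy
of the single-offer mechanism (Theorem~6 there), does not hold as stated for
the expected ratio of optimal to realized welfare. Let three actions of $A$ be
worth $(0,99,100)$ to $B$, who has one action and one type. Let them be worth
$(20,19,0)$ to $A$ with probability $0.9$, and $(20,0,0)$ otherwise. The bound
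is computed from the best offer for $B$'s favorite action. That offer is $20$,
it is always accepted, and the bound equals $1.2$. However, $B$ does better by
offering $1$ for the second action, which earns her $88.2$ rather than $80$.
The expected ratio is then $0.9\cdot1+0.1\cdot\frac{100}{20}=1.4$. This has no
bearing on Theorem~\ref{thm:main}.

By Proposition~\ref{prop:approx}, a mechanism that recovers a constant share of
the gains from cooperation must restrict the class of games. It would be
interesting to know which natural restrictions, beyond bilateral trade, are
enough.

\end{document}
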